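\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\LARGE A Short Proof for the Online Linearized LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online linearized LASSO of Yang, Yan, Zhu and Sun estimates an $s$-sparse regression vector from a data stream using a fixed amount of memory. Their main theorem bounds the error after $t$ rounds and deduces the $\ell_2$ rate $\widetilde\cO(\sqrt{s/t})$. In this paper, we give a short, self-contained proof. A maximal inequality applied at the last round loses a factor $t/j$ in round $j$, and these losses multiply to at most $e^m$ over the last $m$ rounds. The error is therefore bounded by a geometric series. Both parts of the theorem follow, and the factors $\log t$ disappear from the rate. We also compute the constant left unspecified in the original statement, and show that for very small samples it has to depend on the confidence level.
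\end{abstract}

\section{Introduction}\label{sec:intro}

When a regression has many features and few of them matter, the LASSO \citep{tibshirani} is a standard estimator. In its offline form it is computed once, from the whole sample. With streaming data, a new estimate is needed after every observation, and the past observations cannot all be kept.

For this setting, \citet{yang} introduced the online linearized LASSO (OLin-LASSO). In round $j$ it solves
\begin{equation}\label{eq:algorithm}
\hat\beta_j\in\argmin_{\beta\in\R^p}\big\{L_j(\beta)+\lambda_j\|\beta\|_1\big\},
\end{equation}
where $L_j$ is the squared loss of a fixed initial batch plus a linear term that summarizes the stream. Their main theorem has two parts. The first is a nonasymptotic bound on the $\ell_1$ error in round $t$. The second says that, if the initial batch is large enough, the $\ell_1$ and $\ell_2$ errors are $\widetilde\cO(s/(\kappa\sqrt t))$ and $\widetilde\cO(\sqrt s/(\kappa\sqrt t))$. Here $s$ is the sparsity, $\kappa$ is the restricted curvature of the initial batch, and $\widetilde\cO$ suppresses logarithms.

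The error in round $t$ depends on all earlier rounds. The original proof therefore seeks to control the $j$-th running average at its own scale $j^{-1/2}$, simultaneously for all $j\le t$. It then solves a recursion with varying coefficients, estimates a convolution $\sum_jq^{t-j}j^{-1/2}$ by integral comparison and integration by parts, and runs a second recursion for the $\ell_2$ error.

We show that none of these steps is needed. Bound every partial sum at the single scale $\sqrt t$, which is what Doob's inequality gives. The $j$-th average is then controlled at scale $(t/j)\,t^{-1/2}$. This is poor for small $j$, but the recursion only uses products over the last $m$ rounds, and for $1\le m\le t$,
\begin{equation}\label{eq:key}
P_m:=\prod_{i=0}^{m-1}\frac{t}{t-i}\ \le\ \prod_{i=0}^{m-1}\frac{m}{m-i}\ =\ \frac{m^m}{m!}\ \le\ e^m .
\end{equation}
So, at the price of a factor $e$ per round, we may argue as if all $t$ observations had been available from the start.

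\textbf{Contributions.}
\begin{enumerate}
\item[(i)] We prove both parts of the theorem from the basic inequality for the LASSO, a maximal Bernstein inequality, and \eqref{eq:key}. The first two are proved here in a few lines each, and the only theorem we import for them is Doob's inequality.
\item[(ii)] The conclusions are slightly stronger. The nonasymptotic bound also covers the $\ell_2$ error, and the rates contain no $\log t$.
\item[(iii)] We give a formula for the unspecified constant $c$ in the theorem. Once the sample sizes pass a polylogarithmic threshold, $c$ is free of the dimension and the confidence level. Two examples show that this is false without a threshold.
\end{enumerate}

\subsection{Related Work}

The only earlier proof of the theorem that we know is that of \citet{yang}. The algorithm, the form of the bound, the gradient identity \eqref{eq:gradient}, and the idea of using Doob's inequality for this problem come from their paper.

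\textbf{Optimization perspective:} Correcting a local loss by a linear term goes back at least to \citet{shamir}. \citet{wang} and \citet{jordan} used this device with an $\ell_1$ penalty for distributed data. There the sample is fixed, so the error recursion has constant coefficients and sums to a geometric series; see Theorem~3.3 and Corollary~3.4 in the arXiv version of \citet{wang}. Our contribution is to notice that the elementary bound \eqref{eq:key} reduces a growing sample to that same computation.

\textbf{Statistical perspective:} Lemma~\ref{lem:lasso} below is the standard LASSO argument \citep{bickel,buhlmann}. Lemma~\ref{lem:maximal} is a form of the classical maximal Bernstein inequality; see \citet{kevei} for background. Among recent works on streaming sparse regression, \citet{yangsun} bound the expected error of online hard thresholding, and \citet{gao} analyze a renewable LASSO by induction over batches. Both study estimators different from \eqref{eq:algorithm}.

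\section{From the Algorithm to a Recursion}

\textbf{Notation.} For a vector $u$ and an index set $S$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. For a matrix $A$, $\|A\|_{\max}$ is its largest absolute entry, so that $\|Au\|_\infty\le\|A\|_{\max}\|u\|_1$.

The data consist of an initial batch $(x_{0k},y_{0k})_{1\le k\le t_0}$ and a stream $(x_k,y_k)_{k\ge1}$. Every observation satisfies $y=x^\top\beta^*+\epsilon$, where $\beta^*\in\R^p$ has support $S$ of size $s\ge1$. The losses are
\[
\ell_0(\beta)=\frac1{2t_0}\sum_{k=1}^{t_0}(y_{0k}-x_{0k}^\top\beta)^2,
\qquad
\ell_k(\beta)=\frac12(y_k-x_k^\top\beta)^2\quad(k\ge1).
\]

\subsection{Algorithm}

As in the theorem of \citet{yang}, the weights are $w_k=k^{-a}$ with $0\le a<1/2$, and $W_j=\sum_{k\le j}w_k$. OLin-LASSO solves \eqref{eq:algorithm} for $j=0,1,2,\dots$, with $L_0=\ell_0$ and
\[
L_j(\beta)=\ell_0(\beta)+\Big\langle\sum_{k=1}^j\frac{w_k}{W_j}\nabla\ell_k(\hat\beta_{j-1})-\nabla\ell_0(\hat\beta_{j-1}),\ \beta\Big\rangle\qquad(j\ge1).
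\]
Write $\Delta_j=\hat\beta_j-\beta^*$ and $g_j=\nabla L_j(\beta^*)$. \citet{yang} take $\lambda_j$ proportional to, and at least, $2\|g_j\|_\infty$. We allow any choice with
\begin{equation}\label{eq:tuning}
2\|g_j\|_\infty\le\lambda_j\le2\tau\|g_j\|_\infty\qquad(j\ge0),
\end{equation}
where $\tau\ge1$ is fixed. Any minimizer may be used in \eqref{eq:algorithm}, except that in the degenerate case $\lambda_j=0$ we take one of least $\ell_1$ norm.

\subsection{Gradient Identity}

For $j\geq 1$, define the running averages
\[
\hat\Lambda_j=\frac1{W_j}\sum_{k=1}^jw_kx_kx_k^\top,\qquad
\xi_j=\frac1{W_j}\sum_{k=1}^jw_kx_k\epsilon_k ,
\]
and let $\hat\Lambda_0$ and $\xi_0$ be the corresponding unweighted averages over the initial batch. Since $\nabla\ell_k(\beta)=x_kx_k^\top(\beta-\beta^*)-x_k\epsilon_k$ for $k\ge1$, and $\nabla\ell_0(\beta)=\hat\Lambda_0(\beta-\beta^*)-\xi_0$, we have
\begin{equation}\label{eq:gradient}
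g_0=-\xi_0,\qquad g_j=(\hat\Lambda_j-\hat\Lambda_0)\Delta_{j-1}-\xi_j\quad(j\ge1).
\end{equation}
Moreover, every $L_j$ is a quadratic with Hessian $\hat\Lambda_0$, so
\begin{equation}\label{eq:quadratic}
L_j(\beta^*+\Delta)-L_j(\beta^*)=g_j^\top\Delta+\tfrac12\Delta^\top\hat\Lambda_0\Delta .
\end{equation}

\section{Theory}\label{sec:theory}

We state one deterministic lemma and one probabilistic lemma, and then the theorem. The deterministic lemma uses the usual curvature condition.

\begin{defi}\label{def:rsc}
The loss $\ell_0$ satisfies restricted strong convexity (RSC) with parameter $\kappa>0$ if $\frac12\Delta^\top\hat\Lambda_0\Delta\ge\kappa\|\Delta\|_2^2$ for every $\Delta$ in the cone $\cC_S=\{\Delta:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}$.
\end{defi}

We treat the two norms together through
\[
D_j=\max\big\{\|\Delta_j\|_1,\ \sqrt s\,\|\Delta_j\|_2\big\}.
\]

\begin{lemma}\label{lem:lasso}
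If $\ell_0$ satisfies RSC with parameter $\kappa$ and $\lambda_j\ge2\|g_j\|_\infty$, then $D_j\le2s\lambda_j/\kappa$.
\end{lemma}

The proof is in Section~\ref{sec:proof_lasso}. To control the averages in \eqref{eq:gradient}, we need a tail condition.

\begin{assumption}\label{ass:data}
The pairs $(x,\epsilon)$ belonging to different observations are independent. For a fixed matrix $\Lambda$ and fixed $\sigma_x,\sigma_\epsilon>0$, each pair satisfies
\[
\E\,xx^\top=\Lambda,\qquad \E\,x\epsilon=0,\qquad
\max_{i\le p}\E\exp\big([x]_i^2/\sigma_x^2\big)\le2,\qquad
\E\exp\big(\epsilon^2/\sigma_\epsilon^2\big)\le2 .
\]
\end{assumption}

\citet{yang} assume i.i.d.\ sub-Gaussian covariates, possibly with nonzero mean, and independent centered sub-Gaussian noise. This implies Assumption~\ref{ass:data}, whose last two conditions are one of the equivalent definitions of a sub-Gaussian variable \citep[Section~2.5]{vershynin}.

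\begin{lemma}\label{lem:maximal}
Let $Y_1,\dots,Y_n$ be independent with $\E e^{|Y_k|}\le2$. Let $\omega_1,\dots,\omega_n\in[0,1]$, $\eta>0$ and $v\ge\max\{\eta,\sum_k\omega_k^2\}$. Then
\[
\PP\Big(\max_{j\le n}\Big|\sum_{k=1}^j\omega_k(Y_k-\E Y_k)\Big|\ge3\sqrt{\eta v}\Big)\le2e^{-2\eta}.
\]
\end{lemma}

The proof is in Section~\ref{sec:proof_maximal}. We now fix a round $t\ge1$ and a level $\delta\in(0,1/4]$, and set
\[
\eta=\log(p^2/\delta),\qquad c_0=\frac1{\sqrt{1-2a}},\qquad
\gamma=\max\Big\{1,\ \frac{\eta}{t_0},\ \frac{\eta}{t^{1-2a}}\Big\}^{1/2}.
\]
Let $c$ be any number with
\begin{equation}\label{eq:c}
c\ \ge\ \gamma\,\tau\sigma_x\max\{\sigma_x,\ c_0\sigma_\epsilon\}.
\end{equation}
The following is the main theorem of \citet{yang}, with the same coefficients $a_j$ and $b_j$. It is proved in Section~\ref{sec:proof_main}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:data} and the tuning rule \eqref{eq:tuning} hold, and put
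\[
a_j=\frac{96sc}{\kappa}\sqrt{\log(p^2/\delta)}\Big(\frac{c_0}{\sqrt j}+\frac1{\sqrt{t_0}}\Big),
\qquad
b_j=\frac{48sc}{\kappa}\sqrt{\frac{\log(pt/\delta)\log(p/\delta)}{j}} .
\]
On an event of probability at least $1-4\delta$, if $\ell_0$ satisfies RSC with parameter $\kappa$, then
\begin{equation}\label{eq:main}
\|\hat\beta_t-\beta^*\|_1\le D_t\le\sum_{j=1}^t\Big(\prod_{k=j+1}^ta_k\Big)b_j+\Big(\prod_{j=1}^ta_j\Big)\|\hat\beta_0-\beta^*\|_1 .
\end{equation}
If moreover $a_t\le1$, then on the same event
\begin{equation}\label{eq:rates}
\|\hat\beta_t-\beta^*\|_1\le\frac{72\,c\,s}{\kappa}\sqrt{\frac{\log(p^2/\delta)}{t}},
\qquad
\|\hat\beta_t-\beta^*\|_2\le\frac{72\,c}{\kappa}\sqrt{\frac{s\log(p^2/\delta)}{t}} .
\end{equation}
In particular, if $t_0$ is such that $a_j<1$ for large $j$, then \eqref{eq:rates} applies to every large $t$.
\end{thm}

\begin{remark}[The constant]\label{rem:constant}
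Since $\gamma\le\sqrt\eta$, a single $c$ works for all $t$, $t_0$, $\kappa$ and $\beta^*$. As soon as $t_0\ge\eta$ and $t^{1-2a}\ge\eta$, we have $\gamma=1$, and $c$ can be taken to depend only on $\sigma_x,\sigma_\epsilon,a$ and $\tau$.

This is the relevant case for the rates. The condition on $t$ holds eventually. Also, $a_j<1$ forces $t_0>(96s\sigma_x^2/\kappa)^2\eta$, which is at least $\eta$ unless $\kappa>96\sigma_x^2$. For such a large $\kappa$, RSC itself has probability below $1/192$ by Markov's inequality, because it requires $[\hat\Lambda_0]_{ii}\ge2\kappa$ for $i\in S$.

For smaller samples, some dependence of $c$ on $\eta$ is unavoidable in any proof. Section~\ref{sec:examples} shows that \eqref{eq:main} becomes false if either ratio is deleted from $\gamma$, even if $c$ is multiplied by an arbitrary constant.
\end{remark}

\begin{remark}[The step that is avoided]
The original argument asserts that, with high probability, $\|\hat\Lambda_j-\Lambda\|_{\max}$ is at most a constant times $\sqrt{\eta/j}$ for all $j\le t$. Doob's inequality does not give this, since it involves the variance at time $t$ and not at time $j$. For Gaussian covariates and equal weights, the law of the iterated logarithm rules out any constant independent of $t$. A union bound over rounds would repair that step, but would put an extra logarithm into $a_j$. Our proof obtains \eqref{eq:main} without such a bound.
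\end{remark}

\begin{remark}[The whole trajectory]
Suppose that $a_j<1$ for large $j$. In Section~\ref{sec:proof_main}, use the event for the initial batch once, and use the event for the stream at every large $t$ with $\eta+\log t$ in place of $\eta$. The failure probabilities sum to at most $4\delta^2(1+\sum_tt^{-2})\le4\delta$, and the limit of $a_t$ is unchanged. Hence \eqref{eq:rates}, with $\log(p^2t/\delta)$ in place of $\log(p^2/\delta)$, holds simultaneously for all $t$ beyond a deterministic time. No larger initial batch is needed.
\end{remark}

\section{Conclusion}

The analysis of OLin-LASSO does not require sharp control of every round. A maximal inequality at the final time is enough, because its losses compound at a bounded rate per round. What remains is the standard LASSO inequality and a geometric series.

Two limitations of the original theorem remain. The tuning rule \eqref{eq:tuning} involves the unknown $\beta^*$, and the contraction requires an initial batch of order $(s/\kappa)^2\log(p^2/\delta)$.

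\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

\vspace{30pt}
\noindent{\bf\LARGE Appendix}

\section{Proof of Results}

\subsection{Proof of Lemma~\ref{lem:lasso}}\label{sec:proof_lasso}

\begin{proof}
Drop the index $j$. Since $\beta^*$ is supported on $S$, the triangle inequality gives $\|\beta^*\|_1-\|\hat\beta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1$. Compare the objective \eqref{eq:algorithm} at $\hat\beta$ and at $\beta^*$. By \eqref{eq:quadratic} and $|g^\top\Delta|\le\frac\lambda2\|\Delta\|_1$, we get
\[
\tfrac12\Delta^\top\hat\Lambda_0\Delta+\tfrac\lambda2\|\Delta\|_1\le2\lambda\|\Delta_S\|_1 .
\]
Hence $\|\Delta\|_1\le4\|\Delta_S\|_1$, that is, $\Delta\in\cC_S$. Now RSC yields
\[
\kappa\|\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_1\ \le\ 2\lambda\sqrt s\,\|\Delta\|_2\ \le\ \kappa\|\Delta\|_2^2+s\lambda^2/\kappa .
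\]
The first inequality gives $\sqrt s\|\Delta\|_2\le2s\lambda/\kappa$, and the two outer terms give $\|\Delta\|_1\le2s\lambda/\kappa$.

If $\lambda=0$, then $g=0$ and $\beta^*$ is itself a minimizer. In that case $\Delta\in\cC_S$ follows from $\|\hat\beta\|_1\le\|\beta^*\|_1$, and the last display gives $\Delta=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:maximal}}\label{sec:proof_maximal}

\begin{proof}
For $|\theta|\le1$, the exponential series gives $e^{\theta y}\le1+\theta y+\theta^2(e^{|y|}-1)$. Therefore
\[
\E e^{\theta Y_k}\le1+\theta\,\E Y_k+\theta^2\le e^{\theta\E Y_k+\theta^2}.
\]
Let $Z_j=\sum_{k\le j}\omega_k(Y_k-\E Y_k)$ and $\theta=\pm\sqrt{\eta/v}\in[-1,1]$. Then $e^{\theta Z_j}$ is a nonnegative submartingale, and $\E e^{\theta Z_n}\le e^{\theta^2v}=e^\eta$. Doob's inequality states that $\PP(\max_{j\le n}M_j\ge u)\le\E M_n/u$ for any nonnegative submartingale $M$ and any $u>0$. Thus $\PP(\max_{j\le n}\theta Z_j\ge3\eta)\le e^{-2\eta}$. Adding the bounds for the two signs proves the lemma.
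\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\begin{proof}
\textbf{Step 1: the event.} Each of the $p^2+p$ entries of $xx^\top/\sigma_x^2$ and $x\epsilon/(\sigma_x\sigma_\epsilon)$ is a product $UV$ with $\E e^{|UV|}\le\frac12\E(e^{U^2}+e^{V^2})\le2$. Apply Lemma~\ref{lem:maximal} to each entry twice:
\begin{itemize}
\item on the initial batch, with unit weights and $v=\gamma^2t_0$;
\item on the first $t$ online observations, with weights $w_k$ and $v=\gamma^2c_0^2t^{1-2a}$.
\end{itemize}
These values of $v$ are admissible by the definition of $\gamma$ and because $\sum_{k\le t}w_k^2\le\int_0^tu^{-2a}du=c_0^2t^{1-2a}$. The total failure probability is at most $4(p^2+p)e^{-2\eta}\le8\delta^2\le4\delta$.

Work on the complementary event, and put $r_0=3\gamma\sqrt{\eta/t_0}$ and $r=3\gamma c_0\sqrt{\eta/t}$. Dividing the sums by $t_0$ and by $W_j\ge jt^{-a}$, respectively, we find that for $1\le j\le t$,
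\begin{align*}
\|\hat\Lambda_0-\Lambda\|_{\max}&\le\sigma_x^2\,r_0, &
\|\xi_0\|_\infty&\le\sigma_x\sigma_\epsilon\,r_0,\\
\|\hat\Lambda_j-\Lambda\|_{\max}&\le\frac tj\,\sigma_x^2\,r, &
\|\xi_j\|_\infty&\le\frac tj\,\sigma_x\sigma_\epsilon\,r .
\end{align*}

\textbf{Step 2: the geometric series.} Let $B=(sc/\kappa)\sqrt{\eta/t}$. Lemma~\ref{lem:lasso} and \eqref{eq:tuning} give $D_j\le(4\tau s/\kappa)\|g_j\|_\infty$. By \eqref{eq:gradient}, Step~1 and \eqref{eq:c}, it follows that for $1\le j\le t$,
\[
D_j\le\frac tj\cdot\frac{4\tau s}{\kappa}\Big(\sigma_x\sigma_\epsilon r+\sigma_x^2(r+r_0)\|\Delta_{j-1}\|_1\Big)
\le\frac tj\Big(12B+\frac{a_t}8\|\Delta_{j-1}\|_1\Big).
\]
Iterate from $j=t$ down to $j=1$, using $\|\Delta_{j-1}\|_1\le D_{j-1}$. By \eqref{eq:key}, together with $12e<33$ and $e/8<1/2$,
\begin{align}
D_t&\le12B\sum_{m=0}^{t-1}P_{m+1}\Big(\frac{a_t}8\Big)^m+P_t\Big(\frac{a_t}8\Big)^t\|\Delta_0\|_1\notag\\
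&\le33B\sum_{m=0}^{t-1}\Big(\frac{a_t}2\Big)^m+\Big(\frac{a_t}2\Big)^t\|\Delta_0\|_1 .\label{eq:geometric}
\end{align}

\textbf{Step 3: the two conclusions.} For $j\le t$ we have $a_t\le a_j$. We also have $33B\le b_j$, because $\eta\le2\log(p/\delta)$, $33\sqrt2<48$ and $\log(pt/\delta)\ge1$. So \eqref{eq:geometric} implies \eqref{eq:main} term by term, with $m=t-j$.

Finally, $\|\Delta_0\|_1\le(4\tau s/\kappa)\|\xi_0\|_\infty\le12B\sqrt t$. If $a_t\le1$, then \eqref{eq:geometric} gives $D_t\le66B+12B\,2^{-t}\sqrt t\le72B$, which is \eqref{eq:rates}.
\end{proof}

\section{Additional Results on the Constant}\label{sec:examples}

This section is not used in the proof of Theorem~\ref{thm:main}. It justifies the last claim of Remark~\ref{rem:constant}.

\begin{prp}
Let $p=s=\tau=1$ and $a=0$, and let all covariates and noises be independent standard normal variables. Define $a_j$ and $b_j$ with an arbitrary fixed $c>0$, and let $\eta=\log(1/\delta)$ be sufficiently large. In each case below there is a $\beta^*$ for which, with probability greater than $4\delta$, RSC holds and $|\Delta_t|$ exceeds the right side of \eqref{eq:main}:
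\begin{enumerate}
\item[(i)] $t=2$, $\kappa=1/4$, and any $t_0\ge\eta$;
\item[(ii)] $t_0=1$, $\kappa=\eta/4$, and any sufficiently large $t$.
\end{enumerate}
\end{prp}

\begin{proof}
Write $h=\hat\Lambda_0$, so that RSC means $h\ge2\kappa$. By \eqref{eq:quadratic}, the solution of \eqref{eq:algorithm} is given by
\begin{equation}\label{eq:scalar}
\Delta_j=-(g_j+2|g_j|)/h
\end{equation}
whenever this value exceeds $-\beta^*$. The recursion formed by \eqref{eq:gradient} and \eqref{eq:scalar} does not involve $\beta^*$. For fixed $t$, it therefore agrees with the algorithm through round $t$ with probability tending to one as $\beta^*\to+\infty$, and it suffices to treat this recursion. It satisfies
\[
\Delta_j\le0,\qquad \max\{|g_j|,\,3g_j\}\le h|\Delta_j|\le3|g_j| .
\]

(i) Consider the event
\[
\tfrac12\le h\le2,\qquad|\xi_0|\le1,\qquad \min\{x_1,\epsilon_1\}\ge\sqrt\eta/2,\qquad x_2\epsilon_2\ge0 .
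\]
By Chebyshev's inequality, the first two conditions hold together with probability at least $1/2$. The whole event thus has probability $e^{-\eta/4-o(\eta)}>4\delta$. On it, $|\Delta_0|\le6$ and $g_1=(x_1^2-h)\Delta_0-x_1\epsilon_1\le-\eta/4$, so $\Delta_1\le-\eta/8$. Since $\hat\Lambda_2\ge\eta/8$ and $\xi_2\ge0$, we get $|\Delta_2|\ge(\eta/8-2)\eta/16$. The right side of \eqref{eq:main} is $b_2+a_2b_1+a_1a_2|\Delta_0|=\cO(\eta^{3/2})$, which is smaller.

(ii) By the strong law of large numbers, there is an absolute constant $C$ such that, with probability at least $1/2$, we have $\hat\Lambda_j\le C$ and $|\xi_j|\le C$ for all $j\ge1$. Intersect this event with
\[
\eta/2\le h=x_{01}^2\le\eta,\qquad1\le|\epsilon_{01}|\le2 .
\]
The probability is again $e^{-\eta/4-o(\eta)}>4\delta$. On this event, $h^{-1/2}\le|\Delta_0|\le6$ and
\[
|\Delta_j|\ge3g_j/h\ge3(1-C/h)|\Delta_{j-1}|-3C/h .
\]
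For large $\eta$, induction gives $|\Delta_j|\ge h^{-1/2}\ge\eta^{-1/2}$ for all $j$. On the other hand, $a_j\le768c/\sqrt\eta\le1/2$. The right side of \eqref{eq:main} is then at most $\sum_{j\le t}2^{j-t}b_j+6\cdot2^{-t}$. Splitting the sum at $j=t/2$ shows that this tends to zero as $t\to\infty$.
\end{proof}

\end{document}
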